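# The Optimal Spatial Transform for Delay-Embedding Recovery of Non-Random Missing Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multidimensional time series often lose entries in patterns that follow no probability law. The LRTC-TIDT model of Shu, Li, Jin and Zhou restores them by minimizing a tensor nuclear norm after a temporal delay embedding. This norm depends on a spatial transform, and we determine how far the recovery guarantee can be improved by choosing it. Consider $n$ series of length $t$ and a window $k$. Let $r,\bar r$ be the largest and the mean rank of the transformed Hankel slices, and $h,\bar h$ the largest and the mean number of missing samples per series. If $n\ge C\log^{19}(2t)$, a single random orthogonal transform gives, with high probability, exact and stable recovery for all data and masks with $r\bar h+\bar rh\le ck$. No incoherence is assumed, and smaller $n$ costs a factor $\log t$. Conversely, every orthogonal transform and every window admit a counterexample once $r\bar h+\bar rh\ge600t$. The condition is therefore optimal up to an absolute constant when $k$ is proportional to $t$. Transforms applied mode by mode cannot attain it. The Fourier transform fails even on data that are constant in time, with one missing sample per series and polynomially many series.

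## 1. Introduction

Traffic counts, network flows and climate fields are recorded as tensors of size $t\times n_1\times\cdots\times n_p$, that is, as $n=n_1\cdots n_p$ series of length $t$. Their gaps are structured: a broken sensor deletes a long piece of one series, and forecasting deletes the end of every series.

The LRTC-TIDT model [1] handles such gaps by replacing each series with a $t\times k$ circular Hankel matrix. It then applies the discrete Fourier transform (DFT) across the series and minimizes the sum of the nuclear norms of the resulting slices. By [1, Theorem 4.1], recovery is exact if each series misses at most $h$ samples and

$$h<\frac{k}{2\mu r(r_s+1)}.\tag{1.1}$$

Here $r$ is the largest slice rank, $r_s$ is the sum of the slice ranks, and $\mu$ is an incoherence parameter. Section 6.6.2 of [1] extends the model to other transforms, including a random orthogonal one, and notes that an analogous theory can be derived.

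Several related guarantees are known. A condition of the form (1.1) appears in [2]. Convolution nuclear norm minimization [3] and its inductive version [4] allow arbitrary masks under coherence assumptions. For one series and the square Hankel matrix, Xu et al. [5] give a worst-case guarantee without incoherence. General transforms are analyzed in [6, 7] under random sampling.

These results leave three questions. First, $r_s$ is typically of order $nr$, so (1.1) permits no missing sample once $n$ exceeds $k$. Can this dependence on $n$ be removed? Second, (1.1) treats one damaged series like $n$ damaged series. Which features of the mask matter? Third, which transform has the best guarantee? Table 1 places our answer beside the earlier conditions.

**Table 1.** Sufficient conditions for exact recovery under arbitrary masks.

| Model | Condition | Incoherence-free |
|---|---|---|
| Convolution nuclear norm, case of one series [3] | $h<k/(4\mu r)$ | no |
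| Hankel nuclear norm, one series [5] | $h<w/(2r)$, with $w$ the length of the shortest missing antidiagonal | yes |
| LRTC-TIDT with the DFT [1] | (1.1) | no |
| LRTC-TIDT with a random orthogonal transform, $n\ge C\log^{19}(2t)$ (this paper) | $r\bar h+\bar rh\le ck$ | yes |

There are three contributions.

- **Construction.** One Haar orthogonal transform achieves the last row of Table 1 for all data and masks at once. When all slices have rank $r$, this raises the admissible $h$ in (1.1) by a factor of order $\mu nr$. The main tool is an uncertainty principle with no logarithmic loss.
- **Matching lower bound.** No transform and no window can improve the condition $r\bar h+\bar rh\lesssim t$. On an $n_1\times n_2$ grid, every mode-by-mode transform falls short of it by a factor of order $\min(n_1,n_2)$ or more.
- **An obstruction for the DFT.** For the original model, a polynomial dependence on $n$ is unavoidable even when every series is constant.

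Section 2 fixes notation, Section 3 gives the construction, Section 4 states the recovery theorems and lower bounds, and Section 5 concludes. The longer proofs are in Appendices A–D.

## 2. Preliminaries

### 2.1 Notation

Throughout, $t\ge2$ and $1\le k\le t$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We merge the spatial modes and write the data as a $t\times n$ matrix $X$, with columns $X_y$ and rows $X(x,:)$, $x\in\mathbb Z_t$. Put

$$\langle X,Y\rangle=\operatorname{tr}(Y^*X),\qquad \|X\|_{1,2}=\Big(\sum_y\|X_y\|_1^2\Big)^{1/2}.$$

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The unitary DFT matrix of order $t$ is $F$.

### 2.2 The LRTC-TIDT Model under a General Transform

The isometric delay embedding of $z\in\mathbb C^t$ is

$$\mathcal H_k(z)(i,j)=z(i+j)/\sqrt k,\qquad i\in\mathbb Z_t,\ 0\le j<k.$$

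For a unitary $n\times n$ matrix $L$, the *slices* of $X$ are the matrices $\mathcal H_k((XL^{\mathsf T})_\eta)$, $1\le\eta\le n$. Up to a positive factor, the tensor nuclear norm used in [1] is

$$J_L(X)=\sum_\eta\big\|\mathcal H_k((XL^{\mathsf T})_\eta)\big\|_*.$$

Let $M\in\mathbb R^{t\times n}$ be the target and $\Omega$ the observed set. Given data $Y$ with $\|\mathcal P_\Omega(M-Y)\|_F\le\delta$, the model is

$$\min_{X\in\mathbb R^{t\times n}}J_L(X)\quad\text{s.t.}\quad\|\mathcal P_\Omega(X-Y)\|_F\le\delta.\tag{2.1}$$

In [1], $L$ is a Kronecker product with one factor per spatial mode. An unrestricted $L$ corresponds to treating all series as a single spatial mode.

### 2.3 Standard Tools

We use four known facts. See [12] for the first three and [13, Theorem 5.17] for the last.

- **(T1)** If $\varphi_1,\dots,\varphi_K$ are $\sigma$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_i(\varphi_i-\mathbb E\varphi_i)_+\le C\sigma\sqrt{\log 2K}$.
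- **(T2)** (Sudakov–Fernique.) If centered Gaussian processes satisfy $\mathbb E(X_s-X_{s'})^2\le\mathbb E(Y_s-Y_{s'})^2$ for all $s,s'$, then $\mathbb E\sup X_s\le\mathbb E\sup Y_s$.
- **(T3)** A real $d\times d$ matrix with independent centered Gaussian entries of variance at most $1$ has expected operator norm at most $C\sqrt d$.
- **(T4)** If $L$ is Haar distributed on $SO(n)$ and $\varphi$ is $1$-Lipschitz for $\|\cdot\|_F$, then $\mathbb P(\varphi(L)>\mathbb E\varphi(L)+u)\le Ce^{-cnu^2}$.

## 3. Methodology

We first relate the Hankel nuclear norm to sparsity in time and in frequency. We then choose $L$ so that these two kinds of sparsity are incompatible.

### 3.1 Hankel Nuclear Norm and Sparsity

**Lemma 3.1.** For $z\in\mathbb C^t$, we have $\operatorname{rank}\mathcal H_k(z)\le|\operatorname{supp}Fz|$ and

$$\max\Big\{\|z\|_2,\ \sqrt k\,\|z\|_\infty,\ \sqrt{k/t}\,\|Fz\|_1\Big\}\le\|\mathcal H_k(z)\|_*\le\|Fz\|_1.$$

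*Proof.* The isometry $\mathcal H_k$ sends each normalized character of $\mathbb Z_t$ to a rank-one matrix of norm $1$. This gives the rank bound and the upper bound.

Isometry also gives $\|z\|_2\le\|\mathcal H_k(z)\|_*$ and $|\langle z,u\rangle|\le\|\mathcal H_k(z)\|_*\|\mathcal H_k(u)\|$. For a coordinate vector $u$, we have $\|\mathcal H_k(u)\|=k^{-1/2}$. For general $u$, the matrix $\sqrt k\,\mathcal H_k(u)$ consists of columns of a circulant of norm $\sqrt t\,\|Fu\|_\infty$. Duality gives the remaining bounds. ∎

### 3.2 An Uncertainty Principle for the Random Orthogonal Transform

For $a,b>0$ and $A\in\mathbb R^{n\times n}$, define

$$\mathcal K_a=\{f\in\mathbb C^{t\times n}:\|f\|_F\le1,\ \|f\|_{1,2}^2\le a\},\qquad 
\Psi_{a,b}(A)=\sup_{f\in\mathcal K_a,\ g\in\mathcal K_b}|\langle FfA^{\mathsf T},g\rangle|.$$

The set $\mathcal K_a$ contains every matrix of Frobenius norm $1$ with at most $a$ nonzero entries per column.

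**Proposition 3.2.** There are absolute constants $\beta,\varepsilon\in(0,1)$ and $C_0$ with the following property. Put

$$\lambda=\begin{cases}1,&n\ge C_0\log^{19}(2t),\\ \log(2t),&\text{otherwise.}\end{cases}$$

With probability at least $1-Ce^{-cn}$, a Haar distributed $L\in O(n)$ satisfies:

- **(U1)** every submatrix of $L$ with at most $\beta n$ rows and at most $\beta n$ columns has norm at most $1/4$;
- **(U2)** $\Psi_{h,\,\varepsilon t/(\lambda h)}(L)\le1/8$ for $h=1,\dots,t$.

*Proof.* See Appendix A. ∎

Property (U1) is a familiar Kashin-type property; compare [10]. The new part is (U2). For one series, the product of the sparsities in time and in frequency is at least $t$ [8, 9]. For $n$ series, the same coherence argument applied to a flat $L$ bounds the product of the column sparsities below only by $t/n$. Property (U2) restores the order $t$ when $\lambda=1$, even though the supports may differ between columns and may depend on $L$.

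Our construction is to draw $L$ once and use it in (2.1).

## 4. Recovery Theory

### 4.1 Sampling and Rank Parameters

Let $h_y$ be the number of unobserved entries of series $y$, and let $r_\eta$ be the rank of slice $\eta$ of $M$. Put

$$h=\max_yh_y,\quad\bar h=\frac1n\sum_yh_y,\qquad r=\max_\eta r_\eta,\quad r_s=\sum_\eta r_\eta,\quad\bar r=\frac{r_s}n.$$

In the terminology of [1], $1-h/t$ is the minimum temporal sampling rate, $r$ is the t-SVD rank and $r_s$ is the multi-rank sum.

### 4.2 Main Results

**Theorem 4.1 (Exact recovery).** Let $L\in O(n)$ satisfy (U1) and (U2), and put $c_0=\min\{\beta^2/16,\ \beta\varepsilon/4\}$. For every $k$, $M$ and $\Omega$ with

$$r\bar h+\lambda\,\bar rh\le c_0k,\tag{4.1}$$

$M$ is the unique solution of (2.1) with $\delta=0$.

*Proof.* The case $M=0$ is immediate. Otherwise take $\delta=\tau=0$ in the next theorem. ∎

**Theorem 4.2 (Stable recovery).** Let $L$ be as above and let $M$ be arbitrary. Choose any nonnegative integers $r_\eta$, not all zero, for which (4.1) holds. Put

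$$\tau=\sum_\eta\sum_{i>r_\eta}\sigma_i\big(\mathcal H_k((ML^{\mathsf T})_\eta)\big),$$

where $\sigma_i$ is the $i$th largest singular value. Every solution $\hat M$ of (2.1) satisfies

$$\|\hat M-M\|_F\le C\Big(1+\sqrt{r_s\bar h/k}\Big)\Big(\delta+\frac{\tau}{\sqrt{r_s}}\Big).$$

*Proof.* See Appendix B. ∎

The factor multiplying $\delta$ is $O(\sqrt n)$ throughout (4.1), and it is $O(1)$ in the range (1.1). The corresponding factor in [1, Theorem 4.2] is at least $\sqrt{nt}$.

We now turn to lower bounds. We say that the model *fails* on $(M,\Omega)$ if $M$ is not a minimizer of (2.1) with $\delta=0$.

**Theorem 4.3 (A counterexample for every transform).** Let $L$ be unitary, let $0\ne v\in\mathbb R^n$, and let $h_0,q\le t$ be positive integers with $h_0q\ge150t$. Let $\Omega$ omit the same $h_0$ consecutive times from each series in $\operatorname{supp}v$. For every $k$, the model fails on some real $M$ whose slices have rank at most $q$ for $\eta\in\operatorname{supp}Lv$ and vanish for all other $\eta$.

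*Proof.* See Appendix C. ∎

**Corollary 4.4 (Optimality).** Let $k$ be arbitrary.

**(a)** Let $L$ be unitary with at least one real row, as is true of every orthogonal matrix and of the DFT. Prescribe integers $1\le r,h\le t$ and numbers $\bar r\in[r/n,r]$, $\bar h\in[h/n,h]$. If

$$r\bar h+\bar rh\ge600t,$$

then the model fails on some $(M,\Omega)$ whose four parameters are at most the prescribed ones.

**(b)** Let $t\ge150$ and $L=L_1\otimes L_2$, where $L_i$ is unitary of order $n_i$ and $L_2$ has a real row. Then the model fails on some $(M,\Omega)$ with

$$r\bar h+\bar rh\le150t\,(1/n_1+1/n_2).$$

*Proof.* (a) If $\bar rh\ge300t$, apply Theorem 4.3 with $v=e_1$, $h_0=h$ and $q=\lfloor\bar r\rfloor\ge\bar r/2$. Otherwise $r\bar h\ge300t$. Take $v$ to be a real row of $L$, so that $Lv$ is a coordinate vector, and use $h_0=\lfloor\bar h\rfloor\ge\bar h/2$ and $q=r$.

(b) Take $v=e_1\otimes v_2$, with $v_2$ a real row of $L_2$. Then $|\operatorname{supp}v|\le n_2$ and $|\operatorname{supp}Lv|\le n_1$. Use $h_0=t$ and $q=150$. ∎

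Suppose $\lambda=1$ and $k$ is proportional to $t$; the experiments in [1] use $k/t$ between about $1/4$ and $1$. Then Theorem 4.1 and part (a) identify the best possible sampling condition, in all four parameters, up to an absolute constant. Part (b) shows that this condition cannot be reached without merging the spatial modes.

Slice ranks depend on $L$, so it is also useful to compare transforms on identical data. Data that are constant in time have $r\le1$ under every transform.

**Theorem 4.5 (Failure of the DFT on constant series).** Let $L$ be the DFT along spatial modes of sizes $n_1,\dots,n_p$, with $n_1\ge t^{200}$. There are a real $M$ that is constant in time and a mask with $h=1$ on which the model fails for every $k$.

*Proof.* See Appendix D. ∎

By Theorem 4.1, the random orthogonal transform recovers this same $M$ from this same mask once $k$ exceeds an absolute constant.

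### 4.3 Discussion

The Dirac combs of [8] show that the barrier in Theorem 4.3 is not specific to convex optimization. If $h_0$ divides $t$, a comb $f$ with $h_0$ equally spaced teeth has $t/h_0$ nonzero Fourier coefficients. When the support of $fv^{\mathsf T}$ is unobserved, no method can distinguish $fv^{\mathsf T}$ from zero.

Both obvious choices of $L$ can lose a factor of order $n$ against the optimal condition. For $L=I$ and $t\ge150$, Theorem 4.3 with $v=e_1$ gives a failure with $r\bar h+\bar rh\le300t/n$. For the one-mode DFT with $n=t$, the travelling pulse $M=I_t$ has $r=1$ and is erased entirely by a mask with $h=1$.

These are worst-case statements about rank classes. They do not say which transform gives a particular dataset the smallest ranks, so they do not conflict with the experiments in [1] that favor the DFT. If all series share $q$ temporal frequencies, as in the simulations of [1], then $r\le q$ for every $L$.

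## 5. Conclusion

Over all orthogonal transforms and windows, the best sampling condition for LRTC-TIDT is $r\bar h+\bar rh\lesssim t$, provided $n\ge C_0\log^{19}(2t)$. A random orthogonal transform attains it without incoherence, and it is stable under noise and approximate low rank.

For smaller $n$, a factor $\log t$ separates our bounds in one of the two terms. We do not claim that (4.1) is necessary for a fixed window $k\ll t$. The constants, including the exponents $19$ and $200$, are not optimized. Finding an explicit transform with (U1) and (U2) remains open.

## Appendix A. Proof of Proposition 3.2

We first treat $A=G/\sqrt n$, where $G$ has independent standard real Gaussian entries, and then pass to Haar measure. The proof combines Maurey's sampling argument, used for Fourier matrices in [11], with the Gaussian comparison behind Chevet's inequality [12]. The notation $\mathcal K_b$ is also used for matrices with a different number of rows.

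### A.1 A One-Sided Estimate

**Lemma A.1.** Let $Y$ be a $d\times n$ matrix of centered complex-valued Gaussian variables, not necessarily independent, with $\mathbb E|Y_{i\eta}|^2\le\sigma_i^2/n$. Then

$$\mathbb E\sup_{v\in\mathcal K_b}|\langle Y,v\rangle|\le C\min\Big\{\Big(b\sum_i\sigma_i^4\Big)^{1/4},\ \sqrt{b\log 2d}\,\max_i\sigma_i\Big\}.$$

*Proof.* The entries of modulus at most $s/\sqrt n$ contribute at most $s\|v\|_{1,2}\le s\sqrt b$. The other entries have expected squared Frobenius norm at most

$$\frac n{s^2}\sum_{i,\eta}\mathbb E|Y_{i\eta}|^4\le\frac3{s^2}\sum_i\sigma_i^4.$$

Optimizing $s$ gives the first bound. For the second, use $|\langle Y,v\rangle|^2\le b\sum_\eta\|Y_\eta\|_\infty^2$ and $\mathbb E\|Y_\eta\|_\infty^2\le C\log(2d)\max_i\sigma_i^2/n$. ∎

### A.2 The Two-Sided Estimate

**Lemma A.2.** Let $0<\alpha\le1$, $ab=\alpha t$ and $\ell=\log(2nt)$. If $n\ge\alpha^{-4}\ell^{19}$, then $\mathbb E\Psi_{a,b}(A)\le C\alpha^{1/4}$.

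*Proof.* Write

$$B(f,g)=\operatorname{Re}\langle FfA^{\mathsf T},g\rangle=\sum_{\eta,y}A_{\eta y}\operatorname{Re}(g^*Ff)_{\eta y}.$$

This is Lipschitz in $G$ with constant at most $\|g^*Ff\|_F/\sqrt n$. Its supremum over $\mathcal K_a\times\mathcal K_b$ is $\Psi_{a,b}(A)$. Set

$$m=\lceil\ell^2\rceil,\qquad\Lambda=\ell^3/\alpha,\qquad N=\lceil\ell^6/\alpha\rceil,$$

so that $\max(\Lambda,\alpha\Lambda^2)\le N\le n$. Below, $\mathbb E'$ denotes expectation over auxiliary sampling, with $G,f,g$ held fixed. The random variables $\zeta_1,\zeta_2,\zeta_3$ depend on $G$ alone.

**Step 1: splitting.** Given $f\in\mathcal K_a$ and $g\in\mathcal K_b$, let

$$T=\{x:\|(F^*g)(x,:)\|_2^2>1/(a\Lambda)\}.$$

Write $f=f^1+f^2$, where $f^1$ keeps the rows in $T$. Next let

$$S=\{\xi:\|(Ff^1)(\xi,:)\|_2^2>1/(b\Lambda)\},$$

and write $g=g^1+g^2$, where $g^1$ keeps the rows in $S$. Then $|T|\le a\Lambda$, $|S|\le b\Lambda$, and

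$$B(f,g)=B(f^2,g)+B(f^1,g^2)+B(f^1,g^1).\tag{A.1}$$

**Step 2: the first two terms.** Define the deterministic seminorm $\omega(u)=\mathbb E\sup_{v\in\mathcal K_b}B(u,v)$. Apply Lemma A.1 with $\sigma_\xi=\|(Fu)(\xi,:)\|_2$. For $u\in\mathcal K_a$, we have $\sigma_\xi^2\le a/t$ and $\sum_\xi\sigma_\xi^2\le1$. Hence

$$\omega(u)\le C\alpha^{1/4}\ \ (u\in\mathcal K_a),\qquad 
\omega(u)\le C\sqrt{b\ell}\,\Big(\sum_y\|Fu_y\|_\infty^2\Big)^{1/2}\ \ (\text{all }u).\tag{A.2}$$

Let $p_y$ be the least integer multiple of $\sqrt{a/n}$ that is at least $\sqrt2\,\|f^2_y\|_1$. Then $\|p\|_2\le3\sqrt a$. The column $f^2_y$ is the mean of a random vector with values in

$$p_y\{0,\pm e_x,\pm ie_x:x\notin T\}.$$

Let $\tilde f_y$ be the average of $m$ independent copies of this vector. All possible matrices $\tilde f$, for all $f$ and $g$, lie in one deterministic set $\mathcal N$ with

$$|\mathcal N|\le\big((3\sqrt n+1)(4t+1)^m\big)^n\le e^{Cnm\ell}.$$

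Each coordinate of $F(\tilde f_y-f^2_y)$ averages $m$ independent centered terms of modulus at most $2p_y/\sqrt t$. Hoeffding's inequality and a union bound give

$$\mathbb E'\|F(\tilde f_y-f_y^2)\|_\infty^2\le C\ell p_y^2/(mt).$$

By (A.2),

$$\mathbb E'\omega(\tilde f)\le\omega(f^2)+\mathbb E'\omega(\tilde f-f^2)\le C\alpha^{1/4}+C\ell\sqrt{\alpha/m}\le C\alpha^{1/4}.$$

Since $\tilde f$ vanishes on $T$, we have $\|g^*F\tilde f_y\|_2\le p_y/\sqrt{a\Lambda}$. Thus $\|g^*F\tilde f\|_F\le3/\sqrt\Lambda$ for every sample. For $u\in\mathcal N$, put

$$\varphi_u=\sup\{B(u,v):v\in\mathcal K_b,\ \|v^*Fu\|_F\le3/\sqrt\Lambda\},\qquad 
\zeta_1=\max_{u\in\mathcal N}(\varphi_u-\mathbb E\varphi_u)_+.$$

Each $\varphi_u$ is $3/\sqrt{n\Lambda}$-Lipschitz and has mean at most $\omega(u)$. By (T1), $\mathbb E\zeta_1\le C\sqrt{m\ell/\Lambda}\le C\sqrt\alpha$. Moreover,

$$B(f^2,g)=\mathbb E'B(\tilde f,g)\le\mathbb E'\omega(\tilde f)+\zeta_1\le C\alpha^{1/4}+\zeta_1.$$

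The same argument with $(F^*,A^{\mathsf T},b,a)$ in place of $(F,A,a,b)$ gives $B(f^1,g^2)\le C\alpha^{1/4}+\zeta_2$, where $\mathbb E\zeta_2\le C\sqrt\alpha$.

**Step 3: a uniform bound for small matrices.** Let $\mathcal R$ consist of the at most $t^{2N}$ matrices

$$R(i,j)=\sqrt t\,F(\xi_i,x_j)/N,\qquad1\le i,j\le N,$$

where $\xi_i,x_j\in\mathbb Z_t$ are arbitrary. Their entries have modulus $1/N$, so $\|R\|\le1$. We claim that there is $\zeta_3\ge0$ with $\mathbb E\zeta_3\le CN\sqrt{\ell/n}$ such that

$$\begin{aligned}\operatorname{Re}\langle RuA^{\mathsf T},v\rangle\le{}&C\Big(\frac{\|u\|_{1,2}\|v\|_{1,2}}N\Big)^{1/2}\big(\|Ru\|_F\|v\|_F+\|R^*v\|_F\|u\|_F\big)^{1/2}\\&+\zeta_3\|u\|_F\|v\|_F\end{aligned}\tag{A.3}$$

for all $R\in\mathcal R$ and $u,v\in\mathbb C^{N\times n}$.

By homogeneity, assume $\|u\|_F=\|v\|_F=1$. Fix $R$ and write $U=Ru$, $V=R^*v$. Sort the pairs $(u,v)$ into classes by recording:

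- the integers $a'=\lceil\|u\|_{1,2}^2\rceil$ and $b'=\lceil\|v\|_{1,2}^2\rceil$, which lie in $[1,N]$;
- the real and imaginary parts of all entries of $UU^*$ and $VV^*$, rounded down to multiples of $1/(2Nn^2)$.

Counting all $R$, there are at most $e^{CN^2\ell}$ classes. Within a class, any two matrices $UU^*$ differ by at most $n^{-2}$ in operator norm, and likewise for $VV^*$. Adding $n^{-2}I$ to the two matrices of one representative gives $\Sigma,\Sigma'$ such that every member satisfies

$$UU^*\preceq\Sigma\preceq UU^*+2n^{-2}I,\qquad VV^*\preceq\Sigma'\preceq VV^*+2n^{-2}I.$$

For two members of the class, $v^*Ru-v'^*Ru'=(v-v')^*U+V'^*(u-u')$. The increments of the process $\operatorname{Re}\langle RuA^{\mathsf T},v\rangle$ therefore have variance at most

$$\frac2n\Big(\|\Sigma^{1/2}(v-v')\|_F^2+\|\Sigma'^{1/2}(u-u')\|_F^2\Big).$$

This is the increment variance of

$$\sqrt{2/n}\,\operatorname{Re}\big(\langle\Sigma^{1/2}\Gamma,v\rangle+\langle\Sigma'^{1/2}\Gamma',u\rangle\big),$$

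where $\Gamma,\Gamma'$ are $N\times n$ matrices whose entries have independent standard Gaussian real and imaginary parts. By (T2) and Lemma A.1, the expected supremum over the class is at most

$$C\Big(b'\sum_i\Sigma_{ii}^2\Big)^{1/4}+C\Big(a'\sum_i(\Sigma'_{ii})^2\Big)^{1/4}.\tag{A.4}$$

For every member, $\|U(i,:)\|_2\le\|u\|_{1,2}/N$. Consequently,

$$\Big(\sum_i\Sigma_{ii}^2\Big)^{1/2}\le\frac{\|u\|_{1,2}\|U\|_F}N+\frac{2\sqrt N}{n^2}.$$

Also $b'\le2\|v\|_{1,2}^2\le2N$, and the symmetric estimates hold for $\Sigma'$ and $a'$. So (A.4) is at most the first term on the right of (A.3), evaluated at any member, plus $C\sqrt N/n$.

The supremum over each class is $n^{-1/2}$-Lipschitz in $G$. Let $\zeta_3$ be $C\sqrt N/n$ plus the largest positive deviation of these suprema from their means. Then (T1) proves the claim.

**Step 4: the third term.** Assume $T$ and $S$ are nonempty, since otherwise the term vanishes. Sample $x_1,\dots,x_N$ uniformly from $T$ and $\xi_1,\dots,\xi_N$ uniformly from $S$, all independently. Let $R\in\mathcal R$ be the resulting matrix, and put

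$$u(j,:)=\sqrt{|T|/N}\,f^1(x_j,:),\qquad v(i,:)=\sqrt{|S|/N}\,g^1(\xi_i,:),\qquad\theta=\sqrt{|T||S|/t}\le\sqrt\alpha\,\Lambda.$$

Then

$$B(f^1,g^1)=\theta\,\mathbb E'\operatorname{Re}\langle RuA^{\mathsf T},v\rangle.$$

Both $\mathbb E'\|u\|_F^2$ and $\mathbb E'\|v\|_F^2$ are at most $1$. Expanding the squares gives

$$\mathbb E'\|u\|_{1,2}^2\le1+Na/|T|,\qquad\mathbb E'\|v\|_{1,2}^2\le1+Nb/|S|.$$

Since $N\ge\Lambda$,

$$\frac\theta N\,\mathbb E'\big[\|u\|_{1,2}\|v\|_{1,2}\big]\le\sqrt{\frac{(a+|T|/N)(b+|S|/N)}t}\le2\sqrt\alpha.$$

Row $i$ of $\theta Ru$ is $\sqrt{|S|/N}$ times the vector $\frac{|T|}N\sum_jF(\xi_i,x_j)f^1(x_j,:)$. Given $\xi_i$, this vector has mean $(Ff^1)(\xi_i,:)$ and total variance at most $|T|/(Nt)$. Hence

$$\mathbb E'\|\theta Ru\|_F^2\le1+\theta^2/N\le2,$$

and similarly $\mathbb E'\|\theta R^*v\|_F^2\le2$.

Multiply (A.3) by $\theta$, take $\mathbb E'$, and apply Cauchy–Schwarz. This yields $B(f^1,g^1)\le C\alpha^{1/4}+\sqrt\alpha\,\Lambda\zeta_3$. Finally,

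$$\sqrt\alpha\,\Lambda\,\mathbb E\zeta_3\le C\alpha^{-3/2}\ell^{19/2}n^{-1/2}\le C\sqrt\alpha.$$

All three bounds are uniform in $f$ and $g$. Inserting them into (A.1) proves the lemma. ∎

### A.3 Passage to Haar Measure

We use a standard comparison; compare [14]. In the polar decomposition $G=LP$, the factor $L$ is Haar distributed and independent of $P$. Rotation invariance gives $\mathbb EP=\kappa I$. Since $\mathbb E\operatorname{tr}P^2=n^2$ and $\mathbb E\operatorname{tr}P^4=n^2(2n+1)\le3n^3$, Hölder's inequality gives $\kappa\ge\sqrt{n/3}$.

Let $\Psi\le\|\cdot\|_F$ be a seminorm that is unchanged when a column changes sign. Then $\Psi(L)$ has the same law under $O(n)$ and $SO(n)$. Jensen's inequality and (T4) give

$$\mathbb P\big(\Psi(L)>\sqrt3\,\mathbb E\Psi(A)+u\big)\le Ce^{-cnu^2}.\tag{A.5}$$

The three seminorms used below all meet these requirements.

*Property (U1).* We may assume $\beta n\ge1$. Let $\Psi$ be the largest norm of a square submatrix of order $\lfloor\beta n\rfloor$. There are at most $(e/\beta)^{2\beta n}$ such submatrices, so (T1) and (T3) give $\mathbb E\Psi(A)\le C\sqrt{\beta\log(e/\beta)}$. Choose $\beta$ small and use (A.5) with $u=1/8$.

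*Property (U2) when $\lambda=1$.* Choose $\varepsilon$ so small that Lemma A.2 with $\alpha=\varepsilon$ gives $\sqrt3\,\mathbb E\Psi_{a,b}(A)\le1/16$. Its hypothesis on $n$ holds if $C_0$ is large enough. Apply (A.5) with $u=1/16$ for each $h$. Enlarging $C_0$ absorbs the union bound over the $t$ values of $h$.

*Property (U2) when $\lambda=\log(2t)$.* Define

$$\Theta(A)=\max_{x,\xi\in\mathbb Z_t^n}\big\|\big(A_{\eta y}e^{-2\pi i\xi_\eta x_y/t}\big)_{\eta,y}\big\|.$$

By (T1) and (T3), $\mathbb E\Theta(A)\le C\sqrt{\log2t}$. By (A.5), $\Theta(L)\le C\sqrt{\log2t}$ with the required probability.

Given bounds on the $\ell_1$ norm of each column of $f$ and $g$, convexity shows that $|\langle FfL^{\mathsf T},g\rangle|$ is largest when every column has at most one nonzero entry. Thus $\Psi_{a,b}(L)\le\sqrt{ab/t}\,\Theta(L)$ for all $a,b$. This is at most $1/8$ when $ab=\varepsilon t/\log(2t)$ and $\varepsilon$ is small. ∎

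## Appendix B. Proof of Theorem 4.2

Let $Z=\hat M-M$ and assume $Z\ne0$. Put

$$W=ZL^{\mathsf T},\qquad\nu_\eta=\|\mathcal H_k(W_\eta)\|_*,\qquad\nu=\sum_\eta\nu_\eta.$$

We have $\|\mathcal P_\Omega Z\|_F\le2\delta$, which settles the case $h=0$.

As in the null space analysis of [16], we use Mirsky's inequality [15], $\|P+Q\|_*\ge\sum_i|\sigma_i(P)-\sigma_i(Q)|$. It implies that for every $j\ge0$,

$$\|P+Q\|_*\ge\|P\|_*+\|Q\|_*-2\sum_{i>j}\sigma_i(P)-2\sqrt j\,\|Q\|_F.$$

Apply this to each slice with $j=r_\eta$. Since $J_L(\hat M)\le J_L(M)$,

$$\nu\le2\sum_\eta\sqrt{r_\eta}\,\|W_\eta\|_2+2\tau.\tag{B.1}$$

**Step 1: badly observed times.** Let $T$ be the set of times at which more than $\beta n$ entries are missing. Then $|T|\le\bar h/\beta$, so (4.1) gives $r|T|/k\le\beta/16$. Let $Z'$ be $Z$ with the rows in $T$ set to zero, and put

$$D=\|Z'\|_F+\tau/\sqrt{r_s}.$$

By Lemma 3.1,

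$$\|W_\eta|_T\|_2\le\sqrt{|T|/k}\,\nu_\eta.\tag{B.2}$$

Therefore (B.1) gives $\nu\le\nu/2+2\sqrt{r_s}\,\|Z'\|_F+2\tau$, that is,

$$\nu\le4\sqrt{r_s}\,D.\tag{B.3}$$

**Step 2: large slices.** Let $I=\{\eta:\nu_\eta>\nu/(\beta n)\}$. Then $|I|\le\beta n$ and

$$\sum_{\eta\notin I}\nu_\eta^2\le\frac{\nu^2}{\beta n}\le\frac{16\bar r}\beta D^2.$$

Let $W^0$ be $W$ with the columns in $I$ set to zero. By (B.2),

$$\|W^0\|_F\le\|Z'\|_F+4\sqrt{\frac{\bar r|T|}{\beta k}}\,D\le2D.$$

By Lemma 3.1 and (4.1),

$$\|FW^0\|_{1,2}^2\le\frac{16\bar rt}{\beta k}D^2\le(2D)^2\frac{\varepsilon t}{\lambda h}.$$

Hence $FW^0\in2D\,\mathcal K_{\varepsilon t/(\lambda h)}$.

**Step 3: the remaining missing entries.** Let $f=Z'-\mathcal P_\Omega Z'$. Its rows have at most $\beta n$ nonzero entries, and its columns have at most $h$. In particular, $f\in\|f\|_F\,\mathcal K_h$. Now

$$\|f\|_F^2=\langle f,Z\rangle=\langle fL^{\mathsf T},W-W^0\rangle+\langle FfL^{\mathsf T},FW^0\rangle.$$

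Applying (U1) to each row outside $T$ bounds the first term by $\frac14\|f\|_F\|Z'\|_F$. Property (U2) bounds the second by $\frac14\|f\|_FD$. So $\|f\|_F\le D/2$.

Since $\|Z'\|_F\le\|f\|_F+2\delta$, it follows that $D\le4\delta+2\tau/\sqrt{r_s}$. Finally, (B.2) and (B.3) give

$$\|Z\|_F\le\|Z'\|_F+\sqrt{|T|/k}\,\nu\le\Big(1+4\sqrt{r_s\bar h/(\beta k)}\Big)D.\qquad∎$$

## Appendix C. Proof of Theorem 4.3

We construct a bump inside the gap that is close to a band-limited signal. Write $\|z\|_{\mathcal H}=\|\mathcal H_k(z)\|_*$. This norm is invariant under the cyclic shift $\mathcal S$, so we may assume that the gap starts at time $0$. The hypotheses imply $h_0,q\ge150$.

**The bump.** Put $s=\lfloor h_0/3\rfloor\ge h_0/4$. Let $\chi$ be the indicator of $\{0,\dots,s-1\}$, and let $f=\chi*\chi*\chi$, with cyclic convolution. Then $f$ is supported on fewer than $3s$ points of the gap, and its entries sum to $s^3$. Thus $\|f\|_\infty\ge s^2/3$ and $\|f\|_2\ge s^{5/2}/\sqrt3$. Lemma 3.1 gives

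$$\|f\|_{\mathcal H}\ge\tfrac13s^2\sqrt{\max(s,k)}.$$

We have $\mathcal H_k(\chi*\chi)=C_\chi\mathcal H_k(\chi)$, where $C_\chi$ is the circulant matrix of $\chi$. The columns of $C_\chi$ have norm $\sqrt s$. The matrix $\mathcal H_k(\chi)$ has Frobenius norm $\sqrt s$ and at most $k+s$ nonzero rows. Keep only those rows and the matching columns of $C_\chi$. The inequality $\|PQ\|_*\le\|P\|_F\|Q\|_F$ then gives

$$\|\chi*\chi\|_{\mathcal H}\le s\sqrt{k+s}.$$

Since $f-\mathcal Sf$ is a difference of two shifts of $\chi*\chi$,

$$\|f-\mathcal Sf\|_{\mathcal H}\le\frac{6\sqrt2}s\|f\|_{\mathcal H}\le\frac{36}{h_0}\|f\|_{\mathcal H}.\tag{C.1}$$

**The band-limited approximation.** We use the classical Fejér–Korovkin kernel. Let $d=\lceil q/2\rceil<t$. Let $\psi$ be the unit vector proportional to $\sin(\pi j/(d+1))$ for $1\le j\le d$ and zero elsewhere. Then $K=|F^*\psi|^2$ is a probability vector with at most $2d-1\le q$ nonzero Fourier coefficients. By Parseval's identity,

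$$\sum_xK(x)|1-e^{2\pi ix/t}|^2=\|\psi-\mathcal S\psi\|_2^2=2-2\cos\frac\pi{d+1}\le\frac{\pi^2}{(d+1)^2}.$$

Choose representatives $|x|\le t/2$, so that $|1-e^{2\pi ix/t}|\ge4|x|/t$. Cauchy–Schwarz gives $\sum_xK(x)|x|\le2t/q$.

Put $z=K*f$. By (C.1) and telescoping,

$$\|z-f\|_{\mathcal H}\le\frac{72t}{h_0q}\|f\|_{\mathcal H}<\tfrac12\|f\|_{\mathcal H}.$$

The triangle inequality now gives $\|z-f\|_{\mathcal H}<\|z\|_{\mathcal H}$.

Set $M=zv^{\mathsf T}$. Its slices are $(Lv)_\eta\mathcal H_k(z)$, so by Lemma 3.1 they have the required ranks. The matrix $X=(z-f)v^{\mathsf T}$ agrees with $M$ on $\Omega$, and

$$J_L(X)=\|Lv\|_1\|z-f\|_{\mathcal H}<\|Lv\|_1\|z\|_{\mathcal H}=J_L(M).\qquad∎$$

## Appendix D. Proof of Theorem 4.5

It suffices to treat one spatial mode of size $n=n_1$. Tensoring with coordinate vectors in the other modes multiplies both objective values below by the same factor. The example is a Riesz product [17] with random time delays.

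Put $\gamma=1/6$ and $m=\lceil170\log t\rceil$, so that $3^m\le t^{200}\le n$. Choose $a_0,\dots,a_{m-1}$ independently and uniformly from $\mathbb Z_t$. The numbers $y=\sum_js_j3^j$, for $s\in\{-1,0,1\}^m$, are distinct modulo $n$. Give column $y$ of a matrix $Z$ the single nonzero entry

$$\prod_{j:\,s_j\ne0}\gamma s_j\qquad\text{at time}\qquad\sum_{j:\,s_j=-1}a_j,$$

and let all other columns be zero. The unnormalized two-dimensional DFT of $Z$ is

$$\hat Z(\xi,\eta)=\prod_j\big(1+\gamma u_j-\gamma w_j\bar u_j\big),\qquad u_j=e^{-2\pi i3^j\eta/n},\quad w_j=e^{-2\pi i\xi a_j/t}.$$

We use the following averaging rule. If each $P_j$ is a trigonometric polynomial of degree at most $2$, then the average of $\prod_jP_j(u_j)$ over $\eta$ is the product of the constant terms. To see this, consider $\sum_jd_j3^j$ with integers $|d_j|\le2$. Its modulus is less than $n$. It vanishes only if every $d_j$ is zero, because its first nonzero coefficient is not divisible by $3$.

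**The frequency $\xi=0$.** Each factor has modulus

$$\sqrt{1+4\gamma^2(\operatorname{Im}u_j)^2}\ge1+(2\gamma^2-2\gamma^4)(\operatorname{Im}u_j)^2.$$

The right side has constant term $1+\gamma^2-\gamma^4=1331/1296$. Hence

$$\frac1n\sum_\eta|\hat Z(0,\eta)|\ge\Big(\frac{1331}{1296}\Big)^m.$$

**The frequencies $\xi\ne0$.** The $w_j$ are independent and have mean zero. For $|z|\le1/3$,

$$|1+z|\le1+\operatorname{Re}z+\tfrac34(\operatorname{Im}z)^2.$$

The expected modulus of factor $j$ is therefore at most

$$1+\gamma\operatorname{Re}u_j+\tfrac34\gamma^2\Big((\operatorname{Im}u_j)^2+\mathbb E\big(\operatorname{Im}(w_j\bar u_j)\big)^2\Big).$$

This has degree at most $2$ in $u_j$ and constant term $1+\frac34\gamma^2=1323/1296$. Hence

$$\mathbb E\,\frac1n\sum_\eta|\hat Z(\xi,\eta)|\le\Big(\frac{1323}{1296}\Big)^m.$$

Since $170\log(1331/1323)>1$, we have $(1331/1323)^m>t$. Some choice of the delays thus satisfies

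$$\sum_{\xi\ne0}\sum_\eta|\hat Z(\xi,\eta)|<\sum_\eta|\hat Z(0,\eta)|.$$

Fix this choice. Let $\Omega$ omit exactly the support of $Z$, so that $h=1$. Let $M$ be obtained by replacing each column of $Z$ with its time average. Then $M$ is real and constant in time, and $M-Z$ agrees with $M$ on $\Omega$. By Lemma 3.1, whose upper bound is an equality for constant vectors,

$$J_L(M-Z)\le\frac1{\sqrt{tn}}\sum_{\xi\ne0}\sum_\eta|\hat Z(\xi,\eta)|<\frac1{\sqrt{tn}}\sum_\eta|\hat Z(0,\eta)|=J_L(M)$$

for every $k$. ∎
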